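# Input Bottlenecks and the Sample Complexity of Monotone Multi-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone multi-index model applies a bounded, 1-Lipschitz, coordinate-wise monotone function to $k$ linear forms whose coefficient vectors are nonnegative and of fixed norm. We determine how many samples are needed for squared $L_2$ error $\epsilon$, up to polylogarithmic factors in the exponent. We assume that the $d$ input coordinates are i.i.d., with a known density that is continuous and piecewise monotone on a compact interval, that $\epsilon$ is small, and that $\epsilon^{-5}\le k\le d\le \exp(k^{1/3})$.

If the density is positive inside the interval, the logarithm of the sample complexity is $\tilde\Theta((k/\epsilon^2)^{1/3})$. If it has interior zeros of maximal order $\gamma\ge1$, the power $1/3$ becomes $(\gamma+1)/(2\gamma+4)$. Both statements follow from one formula involving the intervals to which the density gives little mass. For sufficiently smooth densities, the lower bound also holds under the rank and Hessian conditions of Gamarnik and Gaudio.

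## 1 Introduction

Let $\beta$ be a nonnegative $d\times k$ matrix with columns of norm $r$, and let $f:\mathbb R^k\to[0,b]$ be coordinate-wise monotone and 1-Lipschitz. The relation $\mathbb E[Y|X]=f(\beta^\top X)$ is the *monotone multi-index* (MMI) model of Gamarnik and Gaudio [11]. When $\beta$ has $s$ nonzero rows, they reach squared error $\epsilon$ with $C_1\log d+C_2$ samples, treating $k$ and $s\ge k$ as constants. Their explicit bound becomes nontrivial only after $\exp(c(s^2+s/\epsilon))$ samples. We ask how far this cost can be reduced.

The closest earlier results use only one of the two assumptions on $f$. Monotone functions of $m$ independent variables can be learned from $\exp(\tilde O(\sqrt m/\epsilon))$ samples. This is due to Bshouty and Tamon [6] for Boolean inputs, and to Kunsch [13] and Black [4] for real inputs. The matching lower bounds [4, 5, 13] use discontinuous functions. For 1-Lipschitz functions of $m$ Gaussian or uniform variables, Bizeul and Klartag [3] obtain sample complexity $m^{\Theta(1/\epsilon)}$ when $m$ is large. Recent work on multi-index models includes efficient algorithms for a constant number of indices [10] and pointwise minimax lower bounds [14].

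The index vectors of an MMI model need not be orthogonal. Repeating an index vector makes $f(\beta^\top x)$ steeper but leaves fewer independent directions. We show that this tradeoff produces a cube root, and that the exponent increases when the input density has a bottleneck. To our knowledge, neither bound with exponent $1/3$ was known.

### 1.1 Notation

Let $\mathcal L_1(b)$ denote the class of coordinate-wise monotone 1-Lipschitz functions from $\mathbb R^k$ to $[0,b]$. We write $(f\circ\beta)(x)\triangleq f(\beta^\top x)$. The $i$th row of $\beta$ is $\beta_i\in\mathbb R^k$, and $e_i$ is the $i$th basis vector. The norm $\|\cdot\|$ is Euclidean for vectors, spectral for matrices, and the $L_2$ norm under the input law for functions. For $F\ge0$, let $\operatorname{Ent}F\triangleq\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$.

Positive constants $c,C$ may change between lines. They depend only on $b$, $r$, the input density and the noise bound. Throughout, $\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$ of the same kind. Set
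$$T\triangleq\sqrt k/\epsilon,\qquad \Lambda\triangleq\log T.$$
The symbols $\lesssim$ and $\tilde\Theta$ hide factors $C\Lambda^{A}$, where $A$ denotes an absolute constant. The symbol $\asymp$ hides only constants.

### 1.2 The Model

The coordinates of $X\in\mathbb R^d$ are i.i.d. with mean zero and density $p_0$. The convex hull $\Omega$ of the support is compact. We assume that $p_0$ is continuous on $\Omega$, and that $\Omega$ splits into finitely many intervals on which $p_0$ is monotone. We observe independent copies of $(X,Y)$, where
$$Y=(f\circ\beta)(X)+Z.$$
Here $f\in\mathcal L_1(b)$, and $\beta\ge0$ has $k$ columns of norm $r$ and at most $s$ nonzero rows. The noise $Z$ is independent of $X$ and has any fixed centered law with $|Z|\le\eta$. We allow $Z=0$.

Let $n^\star$ be the least sample size at which some estimator $\hat g$, which may use $p_0$, satisfies the guarantee of [11] for all $(f,\beta)$:
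$$\mathbb P\left(\|\hat g-f\circ\beta\|^2\ge\epsilon\right)\le\epsilon.\tag{1}$$

In [11], $\beta$ also has rank $k$, $f$ is twice differentiable, and the least eigenvalue $\rho_0$ of $\mathbb E\nabla^2f(\beta^\top X)$ is positive. To include these conditions in the lower bound, we need $p_0$ to be *regular*: $p_0\in C^2(\mathbb R)$, and $p_0'/p_0$ and $p_0''/p_0$ are square integrable under $p_0$. The densities proportional to $|x|^\gamma(1-x^2)^6$ on $[-1,1]$, with $\gamma=0$ or $\gamma>5$, are regular and satisfy the assumptions of [11].

Fix a nondegenerate interval $K=[x_-,x_+]$ in the interior of $\Omega$, such that $p_0(x_\pm)>0$ and $p_0$ is monotone on both components of $\Omega\setminus K$. For an interval $I$, write $|I|$ for its length and $p_0(I)$ for its probability.

**Definition 1.** The *bottleneck number* is
$$D\triangleq\sup_{I\subseteq K}\ \min\left\{T|I|,\ \left(\frac{T^2|I|^2}{p_0(I)}\right)^{1/3}\right\},$$
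where $I$ ranges over nondegenerate intervals.

We always have $cT^{2/3}\le D\le|K|T$. The first inequality follows by taking $I=K$.

### 1.3 Outline

Section 2 builds a random transfer function that is hard to predict. Section 3 builds a Dirichlet form that has few small eigenvalues and assigns small energy to truncated differences of regression functions. Section 4 derives the sample complexity bounds, and Section 5 lists open questions. The lemmas are proved in Section 6. Section 7 treats signed index vectors.

### 1.4 Contributions

**Theorem 1.** *Consider the model of Section 1.2, with $\epsilon\le\epsilon_0$.*

*(a) If $\epsilon^{-5}\le k\le s\le d$, then $n^\star\ge e^{cD}$. This holds even when $\beta$ is known and $Z=0$.*

*(b) If $p_0$ is regular, then (a) remains true when (1) is required only for $\beta$ of rank $k$ and smooth $f$ with $\rho_0\ge c/k$.*

*(c) For all $k$ and all $s\le d$,*
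$$n^\star\le\frac{Cs}{\epsilon}\left(\log d+k\log T\right)+\exp\left(D\log^AT\right).$$

**Corollary 1.** *Suppose also that $\epsilon^{-5}\le k\le s\le d\le\exp(k^{1/3})$. Then $\log n^\star=\tilde\Theta(D)$. If $p_0>0$ in the interior of $\Omega$, then*
$$\log n^\star=\tilde\Theta\left((k/\epsilon^2)^{1/3}\right).$$
*If $p_0$ has finitely many interior zeros $z$, with $p_0(x)\asymp|x-z|^{\gamma_z}$ near each and $\gamma=\max_z\gamma_z\ge1$, then*
$$\log n^\star=\tilde\Theta\left((k/\epsilon^2)^{\frac{\gamma+1}{2\gamma+4}}\right).$$

For a regular density, no algorithm can therefore bring the constants of [11] below $C_1\log k+C_2=e^{cD}$ in this range. Part (c) nearly attains this limit without a rank or Hessian condition, although its estimator is not computationally efficient. If $p_0$ vanishes on a subinterval of $K$, then $D\asymp\sqrt k/\epsilon$, which is the classical exponent for monotone functions.

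Gamarnik and Gaudio ask whether nonnegativity can be dropped. For positive densities, doing so raises the power of $k$ from $1/3$ to at least $1/2$.

**Proposition 1.** *Suppose that $\epsilon^{-5}\le k\le s\le d$. If the constraint $\beta\ge0$ is removed from the model, then $n^\star\ge\exp(c\sqrt{k/\epsilon})$.*

## 2 Construction of a Random Transfer Function

We adapt Talagrand's random DNF [15]. Its terms are replaced by sums of ramps, which have a Euclidean margin. We draw the terms from a Poisson process, as in de Haan's representation of max-stable processes [12].

Assume $k\ge\epsilon^{-5}$, so that $D\ge c\epsilon^{-7/3}$. An interval attaining half of the supremum in Definition 1 satisfies
$$D^2\left(1+Dp_0(I)\right)\le12T^2|I|^2.\tag{2}$$
Fix such an interval $I$. Let $\sigma:\mathbb R\to[0,1]$ rise linearly from 0 to 1 across the middle third of $I$, and be constant on either side.

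Let $\alpha\in(0,1)$ be a constant to be chosen in Section 4. In Lemmas 1 and 2, only $\epsilon_0$ depends on $\alpha$. Set
$$m=\left\lceil(\epsilon D/|K|)^2\right\rceil,\qquad q=\frac{\alpha}{\epsilon\sqrt m},\qquad w=mq,$$
$$N_0=2e\left(2wp_0(I)+1\right),\qquad L=\frac{3\sqrt{N_0}}{|I|}.$$
By (2) and the bounds on $D$,
$$c\epsilon^{-8/3}\le m\le k,\qquad q\le C\epsilon^{1/3},\qquad w\asymp\alpha D,\qquad L^2\le Ck/m.\tag{3}$$

Let $\nu$ be the law of a set $S\subseteq[m]$ that contains each element independently with probability $q$. Write $V_S(x)=\sum_{i\in S}\sigma(x_i)$. Given $t\in\mathbb R$, let $\Pi$ be a Poisson process of *terms* $(S,y)$, with $y\le m+1$ and intensity $\nu(S)e^{y-t}dy$. The process is almost surely finite. Define
$$G(x)\triangleq\max_{(S,y)\in\Pi}\min\left\{1,\ L\operatorname{dist}\left(x,\{V_S\le y\}\right)\right\},\qquad x\in\mathbb R^m.$$
An empty maximum is 0, and the distance to an empty set is infinite. Distance to a downward closed set is monotone, so $G$ is monotone and $L$-Lipschitz. We evaluate $G$ and $V_S$ on $\mathbb R^d$ through the first $m$ coordinates.

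Call a term *visible* from $x$ if $y<V_S(x)+1$. Let $\omega(x,x')$ be the expected number of terms visible from both $x$ and $x'$.

**Lemma 1.** *There is a choice of $t$ with the following properties.*

*(i) On a set of inputs $x$ of probability at least $\epsilon/(10\alpha)$, both $\mathbb P_\Pi(G(x)=0)$ and $\mathbb P_\Pi(G(x)=1)$ are at least $c$.*

*(ii) For independent inputs $X,X'$, we have $\mathbb E\,\omega(X,X')\le e^{-cw}$.*

Repeating each coordinate about $k/m$ times absorbs the Lipschitz constant $L$. The next lemma uses this to place $G$ in the model.

**Lemma 2.** *There are a deterministic matrix $\beta\ge0$ of rank $k$, with $k$ nonzero rows and column norms $r$, and a smooth $f_\Pi\in\mathcal L_1(b)$, such that*
$$f_\Pi\circ\beta=g_0+c_1\tilde G\quad\text{on }\Omega^d.$$
*Here $c_1>0$ is a constant, $g_0$ is deterministic, $|\tilde G-G|\le1/4$, and $\tilde G(x)$ depends only on the terms visible from $x$. If $p_0$ is regular, then $\rho_0\ge c/k$ with probability at least $1-\epsilon$ over $\Pi$.*

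## 3 Construction of a Dirichlet Form

We now fix $\beta$, and first remove the dependence on its number of rows. Let $p$ be the mixture that gives weight $1-T^{-25}$ to $p_0$ and weight $T^{-25}$ to the uniform density on $\Omega$.

**Lemma 3.** *There is a matrix $\beta'\ge0$, with $k$ columns of norm $r$ and at most $T^{21}$ rows, such that the following holds. For all $f_1,f_2\in\mathcal L_1(b)$, replacing $(\beta,p_0)$ by $(\beta',p)$ changes $\|(f_1-f_2)\circ\beta\|^2$ by at most $C\epsilon/T$.*

For the rest of this section we assume that $d\le T^{21}$ and that the coordinates have density $p$.

Bshouty and Tamon bound the effect of resampling single coordinates. That bound is too large here, since $\beta$ may have many short rows. When we change a coordinate with a short row, we will therefore shift other coordinates to cancel most of its effect on $\beta^\top X$. We omit this compensation while the coordinate crosses a bottleneck.

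**Bottlenecks.** Fix an amplitude $a\in(0,b]$, and set
$$\delta=D/T,\qquad\lambda=a^2/\delta^2.$$
Split $K$ into a fixed number of intervals on which $p_0$ is monotone. From each, take the points within distance $2\delta$ of an endpoint at which $p_0$ is smallest. Let $K_0$ be the union of these sets.

**Compensation.** Fix $I_0=[x_0-c_0,x_0+c_0]\subseteq K$ on which $p_0\ge c$. Let $\varphi$ be the density of $\mathcal N(x_0,\Lambda^{-2})$ conditioned on $I_0$. Then $p\ge\pi\varphi$ with $\pi=c/\Lambda$. We can therefore construct i.i.d. pairs $(X_j,\xi_j)$ such that $\xi_j$ is Bernoulli$(\pi)$ and $X_j$ has density $\varphi$ given $\xi_j=1$.

Call row $i$ *light* if $\|\beta_i\|^2\le\lambda\Lambda^{-6}$, and *heavy* otherwise. Let
$$M_i=\lambda\,\mathrm{Id}+\sum_{j>i}\xi_j\beta_j\beta_j^\top.$$
We regress each light row on the later rows with $\xi_j=1$, using a ridge penalty, in the spirit of online row sampling [8]. The coefficients $v_i\in\mathbb R^d$ and the residual $\tilde\beta_i\in\mathbb R^k$ are
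$$(v_i)_j=\mathbf 1\{j>i\}\,\xi_j\beta_j^\top M_i^{-1}\beta_i,\qquad\tilde\beta_i=\lambda M_i^{-1}\beta_i.$$
They satisfy
$$\beta_i-\beta^\top v_i=\tilde\beta_i,\qquad\|\tilde\beta_i\|\le\|\beta_i\|,\qquad\|v_i\|\le\frac{\delta\|\beta_i\|}{a}\le\Lambda^{-3}.\tag{4}$$
For heavy rows, set $v_i=0$.

Fix $i$ and write
$$X=\bar X+X_ie_i+\zeta v_i,\qquad\zeta=\langle v_i,X-x_0\mathbf 1\rangle/\|v_i\|^2.$$
Let $\mathcal G_i$ be the $\sigma$-field generated by $\bar X$ and $(\xi_j)_{j>i}$. The pair $(\mathcal G_i,\zeta)$ is independent of $X_i$. Given $\mathcal G_i$, the density $\rho$ of $\zeta$ is that of $\mathcal N(0,(\Lambda\|v_i\|)^{-2})$ conditioned on an interval.

For $h:\Omega^d\to\mathbb R$, let $H(y,\zeta)=h(\bar X+ye_i+\zeta v_i)$. For $y,y'\in\Omega$, put $\ell=y'-y$. Define the direct and compensated costs
$$\mathcal D_i(y,y')=\int\left(H(y,\zeta)-H(y',\zeta)\right)^2\rho(\zeta)\,d\zeta,$$
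$$\begin{aligned}\mathcal C_i(y,y')={}&2\int\left(H(y,\zeta)-H(y',\zeta-\ell)\right)^2\rho(\zeta)\,d\zeta\\&+18\iint\left(H(y',\zeta)-H(y',\zeta')\right)^2\left(\sqrt{\rho(\zeta+\ell)}-\sqrt{\rho(\zeta)}\right)^2\rho(\zeta')\,d\zeta\,d\zeta'.\end{aligned}$$
By (4), all points at which $h$ is evaluated lie in $\Omega^d$. If $v_i=0$, then $H$ does not depend on $\zeta$. In that case we take any density $\rho$ and delete the second term of $\mathcal C_i$.

**The form.** Draw $U,U'$ from $p$, independently of each other and of everything else. Cut the interval between them at the boundary points of $K_0$. This gives at most $C$ segments. Let $\mathcal S_0$ consist of those inside $K_0$, and $\mathcal S_1$ of the others. Define
$$\mathcal E_a(h)\triangleq\sum_{i\text{ heavy}}\mathbb E\,\mathcal D_i(U,U')+\sum_{i\text{ light}}\mathbb E\left[\sum_{[y,y']\in\mathcal S_0}\mathcal D_i(y,y')+\sum_{[y,y']\in\mathcal S_1}\mathcal C_i(y,y')\right].$$
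This is the integral of $(h(x)-h(x'))^2$ against a positive measure of total mass at most $Cd$.

Split $\Omega$ into $\lceil T^{30}\rceil$ equal cells. A *step function* is a function on $\Omega^d$ that is constant on products of cells.

**Lemma 4.** *For every $t\ge1$, there is a space $\mathcal W_a$ of step functions, of dimension at most $\exp(C\Lambda^2t)$, such that every step function $h$ satisfies*
$$\operatorname{dist}(h,\mathcal W_a)^2\le\mathcal E_a(h)/t.$$

**Lemma 5.** *Let $f_1,f_2\in\mathcal L_1(b)$ be continuously differentiable, and let $\Delta=(f_1-f_2)\circ\beta$. Let $\phi\in C^1(\mathbb R)$ satisfy $|\phi|\le4a$ and $|\phi'(x)|\le\mathbf 1\{|x|\ge a\}$. Then*
$$\mathcal E_a(\phi(\Delta))\lesssim D\left(\epsilon+\|\Delta\|^2\right).$$

## 4 Sample Complexity of the MMI Model

**Proof of Theorem 1(a) and (b).** Suppose that an estimator satisfies (1) with $n$ samples. We may truncate its values to $[0,b]$. Run it on the random target $g=f_\Pi\circ\beta$ of Lemma 2. In both (a) and (b), the guarantee applies to this target with probability at least $1-\epsilon$. Hence
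$$\mathbb E\|\hat g-g\|^2\le(1+2b^2)\epsilon.\tag{5}$$

Condition on the training inputs $X^{(1)},\dots,X^{(n)}$, an independent test input $X^{(0)}$, the noise, and any randomness of the estimator. Delete from $\Pi$ all terms visible from $X^{(0)}$, recompute the training responses, and run the estimator again.

The new prediction at $X^{(0)}$ is independent of $g(X^{(0)})$, because the two depend on disjoint parts of a Poisson process. It differs from the original prediction with probability at most $\sum_j\omega(X^{(0)},X^{(j)})$. Lemmas 1 and 2 now give
$$\mathbb E\|\hat g-g\|^2\ge\mathbb E\operatorname{Var}_\Pi\left(g(X^{(0)})\right)-b^2ne^{-cw}\ge\frac{c'\epsilon}{\alpha}-b^2ne^{-cw},$$
where $c'$ does not depend on $\alpha$. Choose $\alpha$ so that $c'/\alpha\ge1+3b^2$. Comparison with (5) yields $n\ge\epsilon e^{cw}$. Since $w\asymp D\ge c\epsilon^{-7/3}$, the claim follows. ∎

The upper bound rests on the following entropy estimate, which does not involve $d$ or $s$.

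**Theorem 2.** *Let $p_0$ be as in Section 1.2, and let $\beta\ge0$ have $k$ columns of norm $r$. If $N$ functions in $\{f\circ\beta:f\in\mathcal L_1(b)\}$ have pairwise squared distances at least $\epsilon$, then $\log N\le\exp(D\Lambda^A)$.*

**Proof.** By mollification and Lemma 3, we may work in the setting of Section 3, with smooth transfer functions at pairwise squared distances at least $\epsilon/2$. Let $\Delta$ be the difference of two of the regression functions.

We split $\Delta$ by amplitude. Let $\chi$ be odd and continuously differentiable, with $0\le\chi'\le1$, $\chi'=1$ on $[0,1]$, and $\chi'=0$ on $[2,\infty)$. The function
$$\phi_a(x)=2a\chi\left(\frac{x}{2a}\right)-a\chi\left(\frac xa\right)$$
meets the conditions of Lemma 5. Let $a$ range over $b2^{-j}$ for $1\le j\le J=\lceil\log_2T\rceil$. The sum over $a$ telescopes, so
$$\Big|\Delta-\sum_a\phi_a(\Delta)\Big|\le2b/T.$$

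Let $h_a$ be the step function that agrees with $\phi_a(\Delta)$ at the centers of the cells. Then
$$|h_a-\phi_a(\Delta)|\le C\sqrt{kd}\,T^{-30}\le CT^{-18}.$$
The energy of this rounding error is at most $CdT^{-36}\le\epsilon$. Lemma 5 therefore gives $\mathcal E_a(h_a)\lesssim D\|\Delta\|^2$.

Apply Lemma 4 with $t\lesssim D$ large enough that $\operatorname{dist}(h_a,\mathcal W_a)\le\|\Delta\|/(4J)$ for every $a$. The space $\mathcal W=\sum_a\mathcal W_a$ does not depend on $\Delta$. It satisfies $\log\dim\mathcal W\lesssim D$, and
$$\operatorname{dist}(\Delta,\mathcal W)\le\|\Delta\|/4+C/T\le\|\Delta\|/2.$$
The projections of the $N$ functions onto $\mathcal W$ are thus $c\sqrt\epsilon$-separated points in a ball of radius $b$. Comparing volumes gives $N\le(C/\sqrt\epsilon)^{\dim\mathcal W}$. ∎

**Proof of Theorem 1(c).** Since the coordinates are independent and centered,
$$\|f\circ\beta-f\circ\beta'\|\le C\|\beta-\beta'\|_F.$$
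The admissible matrices have a Frobenius $c\sqrt\epsilon$-net of size at most $d^s(CT)^{sk}$. For each matrix in the net, take a maximal family of regression functions at pairwise squared distances at least $\epsilon/100$. Replacing $\epsilon$ by $\epsilon/100$ multiplies $D$ by at most 100. By Theorem 2, the union $\mathcal N$ of these families satisfies
$$\log|\mathcal N|\le s\log d+Csk\Lambda+\exp(D\Lambda^A).$$
Every target $g^\star$ is within squared distance $\epsilon/25$ of $\mathcal N$.

Let $\hat g$ minimize the empirical squared loss over $\mathcal N$. The excess loss $(Y-g(X))^2-(Y-g^\star(X))^2$ is bounded by $C$. Its mean is $\|g-g^\star\|^2$, and its variance is at most $C$ times its mean. By Bernstein's inequality, with probability at least $1-\epsilon$, every $g\in\mathcal N$ has empirical excess loss within
$$\tfrac12\|g-g^\star\|^2+Cn^{-1}\log(2|\mathcal N|/\epsilon)$$
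of this mean. On that event,
$$\|\hat g-g^\star\|^2\le\frac{3\epsilon}{25}+\frac Cn\log\frac{2|\mathcal N|}{\epsilon}.$$
The result follows after increasing $A$. ∎

**Proof of Corollary 1.** The first claim follows from Theorem 1, since $D\ge k^{1/3}$ for small $\epsilon$. If $p_0\ge c$ on $K$, then $|I|^2/p_0(I)\le C$, so $D\asymp T^{2/3}$.

In the remaining case, $p_0(I)\ge c|I|^{\gamma+1}$ for all $I\subseteq K$. The reverse inequality holds, up to a constant, for short intervals centered at a zero of order $\gamma$. The quantities $T|I|$ and $(T^2|I|^{1-\gamma})^{1/3}$ balance at $|I|=T^{-1/(\gamma+2)}$. Hence $D\asymp T^{(\gamma+1)/(\gamma+2)}$. ∎

## 5 Conclusion

For piecewise monotone input densities and many indices, a one-dimensional calculation determines the cost of estimating the transfer function, up to logarithmic factors in the exponent. It would be interesting to remove those factors, to find matching bounds when $k<\epsilon^{-5}$, and to treat densities with infinitely many oscillations. We also do not know whether the sample size in Theorem 1(c) can be attained with comparable running time.

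## 6 Deferred proofs

### Proof of Lemma 1

Let
$$W(x)=\log\mathbb E_{S\sim\nu}\,e^{V_S(x)}=\sum_{i=1}^m\log\left(1+q(e^{\sigma(x_i)}-1)\right).$$
Each summand lies in $[0,2q]$, so $\operatorname{Var}W\le mq^2=\alpha^2/\epsilon^2$. By Chebyshev's inequality, $|W-\mathbb EW|\le2\alpha/\epsilon$ with probability at least $3/4$. This range is covered by at most $5\alpha/\epsilon$ unit intervals. Hence there is $t\ge\mathbb EW-2\alpha/\epsilon$ with
$$\mathbb P\left(t\le W(X)\le t+1\right)\ge\frac{3\epsilon}{20\alpha}.$$

Let $N(x)$ count the indices $i\le m$ with $x_i\in I$. Markov's inequality for $e^{N(X)}$ shows that $N(X)>2mp_0(I)+1/q$ has probability at most $e^{-1/q}$. By (3), the conditions
$$t\le W(x)\le t+1,\qquad N(x)\le2mp_0(I)+1/q$$
therefore hold with probability at least $\epsilon/(10\alpha)$. Fix such an $x$.

The number of terms visible from $x$ is Poisson with mean $e^{W(x)+1-t}\le e^2$. When there are none, $G(x)=0$.

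The number of terms with $y\le V_S(x)-1$ has mean $e^{W(x)-1-t}\ge1/e$. Their sets have law proportional to $\nu(S)e^{V_S(x)}$, which includes each element with probability at most $eq$. By Markov's inequality, at least half of this intensity is on sets with $|\{i\in S:x_i\in I\}|\le N_0$. Such a term is therefore present with probability at least $1-e^{-1/(2e)}$.

Fix such a term, and suppose that $V_S(x')\le y$. If $\|x-x'\|<|I|/3$, then $\sigma(x_i')=\sigma(x_i)$ whenever $x_i\notin I$. In that case
$$1\le V_S(x)-V_S(x')\le\frac{3\sqrt{N_0}}{|I|}\|x-x'\|.$$
In either case $\|x-x'\|\ge1/L$. Thus $G(x)=1$, which proves (i).

For (ii), bound the minimum of $V_S(X)$ and $V_S(X')$ by their average. Writing $\sigma$ for $\sigma(X_1)$, we obtain
$$\mathbb E\,\omega(X,X')\le e^{1-t}\left(1+q\left((\mathbb Ee^{\sigma/2})^2-1\right)\right)^m.$$
The inequality $\log(1+x)\ge x-x^2/2$ gives
$$t\ge w\left(\mathbb Ee^\sigma-1-2q-2/\sqrt m\right).$$
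Therefore
$$\log\mathbb E\,\omega(X,X')\le1-w\left(\operatorname{Var}(e^{\sigma/2})-2q-2/\sqrt m\right).$$
The ramp equals 0 to the left of $K$ and 1 to its right, so the variance is at least $c$. Now (3) gives (ii). ∎

### Proof of Lemma 2

*The construction.* For $j\in[k]$, let $i(j)\in[m]$ be congruent to $j$ modulo $m$. Let $\beta^0$ have columns $re_{i(j)}$. Define $P:\mathbb R^k\to\mathbb R^m$ by letting $(Pz)_i$ be the average of $z_j/r$ over those $j$ with $i(j)=i$. Then
$$P\ge0\text{ entrywise},\qquad\|P\|^2\le Cm/k,\qquad P(\beta^0)^\top x=(x_1,\dots,x_m).$$

Choose $\kappa>0$ so that moving a point by $2\kappa$ changes each $V_S$ by less than 1, and $2\kappa L\le1/4$. Let $G_1$ be the convolution of $G$ with a smooth radial probability density supported in the ball of radius $\kappa$.

Let $\tau$ be the distribution function of $\mathcal N(1+\max\Omega,1)$. Then $\tau''>0$ on $\Omega$, and $\tau''$ has positive expectation under every centered Gaussian law. Put
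$$\Psi(x)=\tau(B(x)),\qquad B(x)=\frac1{\sqrt m}\sum_{i=1}^m\left(\tau(x_i)-\mathbb E\tau(X_1)\right),$$
$$f_\Pi(z)=c_2\left[c_3G_1(Pz)+\Psi(Pz)+\frac1k\sum_{j=1}^k\tau(z_j/r)\right],$$
where $c_3\le1$ is chosen below. By (3), a small constant $c_2$ makes $f_\Pi$ an element of $\mathcal L_1(b)$.

Obtain $\beta$ from $\beta^0$ by replacing each column $j>m$ with
$$r\left(\sqrt{1-\vartheta^2}\,e_{i(j)}+\vartheta e_j\right).$$
For $\vartheta\in(0,1)$, the first $k$ rows form an invertible triangular matrix. Take $\vartheta$ small enough that $P\beta^\top x$ is within $\kappa$ of $(x_1,\dots,x_m)$ on $\Omega^d$. Then $\tilde G(x)=G_1(P\beta^\top x)$ has the stated properties, with $c_1=c_2c_3$.

*The Hessian of $G_1$.* Suppose that $p_0$ is regular. Let $\mathsf H=\mathbb E_X\nabla^2G_1(X)$, and set
$$\mathsf J=m^{-1/2}\,\mathrm{Id}+m^{-1}\mathbf 1\mathbf 1^\top.$$
Integration by parts gives $\mathsf H_{ij}=\mathbb E_X[G_1Q_{ij}]$, where
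$$Q_{ii}=\frac{p_0''(X_i)}{p_0(X_i)},\qquad Q_{ij}=\frac{p_0'(X_i)p_0'(X_j)}{p_0(X_i)p_0(X_j)}\quad(i\ne j).$$
The variables $(Q_{ij})_{i\le j}$ are orthogonal and have bounded second moments. Bessel's inequality gives $\|\mathsf H\|_F\le C$.

The law of $G_1$ is invariant under permutations of the coordinates. So the diagonal entries of $\mathbb E_\Pi\mathsf H$ are equal, as are its off-diagonal entries. They are therefore $O(m^{-1/2})$ and $O(m^{-1})$, respectively. It follows that $\mathbb E_\Pi\mathsf H\succeq-C\mathsf J$.

Deleting the terms visible from $x$ makes $G_1(x')$ independent of the original $G_1(x)$, and changes it with probability at most $\omega(x,x')$. Hence
$$|\operatorname{Cov}_\Pi(G_1(x),G_1(x'))|\le\min\{1,\omega(x,x')\}.$$
By Cauchy–Schwarz, $\operatorname{Var}_\Pi\mathsf H_{ij}\le C(\mathbb E\omega)^{1/2}$. Lemma 1 and Markov's inequality give
$$\mathbb P\left(\|\mathsf H-\mathbb E_\Pi\mathsf H\|_F>m^{-1/2}\right)\le Cm^3e^{-cw}\le\epsilon.$$
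The last step uses $m\le CD^2$, $w\asymp\alpha D$ and $D\ge c\epsilon^{-7/3}$. Thus $\mathsf H\succeq-C\mathsf J$ with probability at least $1-\epsilon$.

*The correction.* We have
$$\partial_{ij}\Psi=m^{-1}\tau''(B)\tau'(x_i)\tau'(x_j)+\mathbf 1\{i=j\}\,m^{-1/2}\tau'(B)\tau''(x_i).$$
As $m\to\infty$, $B(X)$ converges jointly with $(X_1,X_2)$ to an independent centered Gaussian. The expected diagonal and off-diagonal entries are therefore asymptotic to positive multiples of $m^{-1/2}$ and $m^{-1}$. Since $m$ is large, $\mathbb E\nabla^2\Psi\succeq c\mathsf J$.

For a small constant $c_3$, we obtain $c_3\mathsf H+\mathbb E\nabla^2\Psi\succeq0$. The last summand of $f_\Pi$ then gives $\rho_0\ge c/k$ at $\beta^0$. The third derivatives of $f_\Pi$ are bounded uniformly in $\Pi$. Decreasing $\vartheta$ therefore preserves half of this bound at $\beta$. ∎

### Proof of Lemma 3

We have $\|\beta\|_F^2=kr^2\le T^2$. Keep the rows of norm greater than $T^{-7}$, of which there are at most $T^{16}$.

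Let $\Sigma$ be the sum of $\beta_i\beta_i^\top$ over the other rows. By Carathéodory's theorem for cones, $\Sigma=\sum_{j\le k^2}u_ju_j^\top$ for nonnegative vectors $u_j$. Replace those rows by $N=\lceil T^{16}\rceil$ copies of each $u_j/\sqrt N$. The resulting matrix $\beta'$ has the same Gram matrix as $\beta$ and at most $T^{21}$ rows. Its new rows have norm at most $T^{-7}$.

The function $(f_1-f_2)^2$ is $4b$-Lipschitz. Convolving it with $\mathcal N(0,T^{-4}\mathrm{Id})$ changes it by at most $C\sqrt k/T^2=C\epsilon/T$. The convolution has third directional derivatives bounded by $CT^4$.

Following Lindeberg, replace the inputs that multiply the short rows, one at a time, by Gaussians with the same mean and variance. For either matrix, Taylor's theorem bounds the total change in expectation by
$$CT^4\cdot T^{-7}kr^2\le C\epsilon/T.$$
After these replacements, the two vectors of linear forms have the same law.

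Finally, passing from $p_0$ to $p$ on at most $T^{21}$ coordinates costs at most $T^{-4}$ in total variation. ∎

### Proof of Lemma 4

We use two facts about a finite probability space with smallest atom $\mu_*$ [9, Theorems A.1 and 3.5].

1. Every function $\Phi$ satisfies $\operatorname{Ent}(\Phi^2)\le C\log(1/\mu_*)\operatorname{Var}\Phi$.
2. If a reversible Markov semigroup $P_u$ has a Dirichlet form satisfying $\operatorname{Ent}(h^2)\le\kappa\,\mathcal E(h)$ for all $h$, then $\|P_u\|_{2\to q}\le1$ whenever $q-1\le e^{4u/\kappa}$.

Let $h$ be a step function. For each $i$, define
$$\Phi_i(y)=\left(\int H(y,\zeta)^2\rho(\zeta)\,d\zeta\right)^{1/2}.$$
Then $\Phi_i(X_i)^2=\mathbb E[h^2|\mathcal G_i,X_i]$. The function $\Phi_i$ is constant on cells, and each cell has probability at least $T^{-56}$.

The field $\mathcal G_i$ contains $X_1,\dots,X_{i-1}$ and is independent of $X_i$. The chain rule for entropy, convexity of entropy, and the first fact give
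$$\begin{aligned}\operatorname{Ent}(h^2)&=\sum_i\mathbb E\operatorname{Ent}_{X_i}\left(\mathbb E[h^2|X_1,\dots,X_i]\right)\\&\le\sum_i\mathbb E\operatorname{Ent}_p(\Phi_i^2)\le C\Lambda\sum_i\mathbb E\left(\Phi_i(U)-\Phi_i(U')\right)^2.\end{aligned}\tag{6}$$

The triangle inequality shows that $(\Phi_i(y)-\Phi_i(y'))^2\le\mathcal D_i(y,y')$. We claim the same bound with $\mathcal C_i$. This is immediate if $v_i=0$. Otherwise, put $\theta=H(y',\cdot)$, $\bar\theta=\int\theta\rho$, and $\tilde\rho=\rho(\cdot+\ell)$. Write $\|\cdot\|_\rho$ for the norm of $L_2(\rho)$. Then
$$\|\theta\|_\rho^2-\|\theta\|_{\tilde\rho}^2=\int(\theta-\bar\theta)(\sqrt\rho-\sqrt{\tilde\rho})\cdot(\theta+\bar\theta)(\sqrt\rho+\sqrt{\tilde\rho})\,d\zeta.$$
The factor after the dot has $L_2(d\zeta)$ norm at most $3(\|\theta\|_\rho+\|\theta\|_{\tilde\rho})$. Therefore
$$\left(\|\theta\|_\rho-\|\theta\|_{\tilde\rho}\right)^2\le9\int(\theta-\bar\theta)^2(\sqrt\rho-\sqrt{\tilde\rho})^2\,d\zeta.$$
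By Jensen's inequality, this is at most half of the second term of $\mathcal C_i$. By the triangle inequality, $(\Phi_i(y)-\|\theta\|_{\tilde\rho})^2$ is at most half of the first term. Since $\|\theta\|_\rho=\Phi_i(y')$, the claim follows.

For light rows, apply these bounds to the boundedly many segments between $U$ and $U'$. Then (6) becomes
$$\operatorname{Ent}(h^2)\le C\Lambda\,\mathcal E_a(h).$$

On step functions, $\mathcal E_a$ is the Dirichlet form of a finite reversible chain whose states are products of cells. Let $(\lambda_j,h_j)$ be its eigenvalues and orthonormal eigenfunctions. Take $q=\log(1/\mu_*)\le56d\Lambda$, so that $\|h\|_\infty\le e\|h\|_q$. The second fact gives $\|P_u\|_{2\to\infty}\le e$ for some $u\le C\Lambda^2$. Equivalently,
$$\sum_je^{-2u\lambda_j}h_j(x)^2\le e^2\quad\text{for every }x.$$
Integrating shows that at most $e^{2+2ut}$ eigenvalues are at most $t$. Let $\mathcal W_a$ be the span of the corresponding eigenfunctions. ∎

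### Proof of Lemma 5

Write $u=\phi(f_1-f_2)$, $h=u\circ\beta$, and $g=(f_1+f_2)\circ\beta$. Monotonicity of the transfer functions and nonnegativity of $\beta$ give
$$|\partial_ih|\le\partial_ig\le2\|\beta_i\|.$$
We call a quantity *negligible* if it is at most $T^Ce^{-c\Lambda^2}$. Such quantities are $O(D\epsilon)$.

*Step 1: Direct costs.* Define
$$g_i(y)=\mathbb E[g|X_i=y],\qquad\iota_i=\mathbb E|g_i(U)-g_i(U')|.$$
By orthogonality, $\sum_i\iota_i^2\le2\operatorname{Var}g\le C$. Hence
$$\sum_i\delta\|\beta_i\|\iota_i\le C\delta\sqrt k=CD\epsilon.\tag{7}$$
Since $g$ is monotone, for fixed $y,y'$ we have
$$\mathbb E\,\mathcal D_i(y,y')\le\min\left\{8a,\ 2\|\beta_i\||y-y'|\right\}|g_i(y)-g_i(y')|.\tag{8}$$
Heavy rows satisfy $a\le\Lambda^3\delta\|\beta_i\|$, and segments in $\mathcal S_0$ have length at most $C\delta$. By (7) and (8), all direct costs together are $\lesssim D\epsilon$.

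We also record that
$$g_i(x_+)-g_i(x_-)\le C\iota_i,\qquad\mathbb E|g_i(U)-g_i(y)|\le C\iota_i\quad(y\in K).\tag{9}$$
The first bound follows by restricting the expectation defining $\iota_i$ to $U\le x_-$ and $U'\ge x_+$. The second follows from the first by restricting to $U'\in K$.

*Step 2: The density outside $K_0$.* Let $F$ be the distribution function of $p$. We claim that
$$\mathbb E\sum_{[y,y']\in\mathcal S_1}\int_y^{y'}\frac{dx}{p(x)}=2\int_{\Omega\setminus K_0}\frac{F(1-F)}p\le C\Lambda D\delta^2.\tag{10}$$
Outside $K$ the integrand is bounded, because $p$ is monotone on each component and $p(x_\pm)\ge c$. This is sufficient there, since $D\delta^2=D^3/T^2\ge c$.

Now let $x\in K\setminus K_0$. Let $z$ be the chosen endpoint of its interval of monotonicity, and let $I$ join $z$ to $x$. Then $T|I|>D$, so Definition 1 forces $p_0(I)\ge T^2|I|^2/D^3$. Consequently,
$$p(x)\ge\frac{p_0(I)}{2|I|}\ge\frac{|x-z|}{2D\delta^2}.$$
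Integrating over $|x-z|>2\delta\ge cT^{-1/3}$ proves (10).

*Step 3: The residuals.* For light $i$, let $\psi_i=\langle\tilde\beta_i,\nabla u(\beta^\top X)\rangle$. We claim that, up to a negligible term,
$$\sum_{i\text{ light}}\mathbb E\psi_i^2\le C\Lambda^3\|\Delta\|^2/\delta^2.\tag{11}$$

Put $B_i=\tilde\beta_i\tilde\beta_i^\top/\lambda$ for light rows and $B_i=0$ otherwise. Then $0\preceq B_i\preceq\mathrm{Id}$, and $B_i$ depends only on $(\xi_j)_{j>i}$. The Sherman–Morrison formula gives
$$\xi_iB_i\preceq2\lambda\left(M_i^{-1}-M_{i-1}^{-1}\right).$$
Summing over $i$ yields $\sum_i\xi_iB_i\preceq2\,\mathrm{Id}$.

We remove the factors $\xi_i$ by the method of Ahlswede and Winter [1]. For $x\in[0,1]$ we have $\mathbb Ee^{(\pi/2-\xi_i)x}\le1$. Apply the Golden–Thompson inequality $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$, valid for symmetric matrices, and integrate out $\xi_1,\xi_2,\dots$ in that order. This gives
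$$\mathbb E\operatorname{tr}\exp\left(\sum_i(\pi/2-\xi_i)B_i\right)\le k.$$
Thus $\frac\pi2\|\sum_iB_i\|\le2+\Lambda^2$, except with probability $ke^{-\Lambda^2}$.

The exceptional event contributes a negligible amount, because $\sum_i\psi_i^2\le4kr^2$. Outside it,
$$\sum_i\psi_i^2\le C\Lambda^3\lambda\,\mathbf 1\{|\Delta|\ge a\}.$$
Markov's inequality and $\lambda=a^2/\delta^2$ now prove (11).

*Step 4: Shifting the density $\rho$.* Fix a light row with $v_i\ne0$. Given $\mathcal G_i$, let $\mathcal H$ be the set of $\zeta$ such that $|\zeta|\le\Lambda/\|v_i\|$ and
$$|\bar X_j+\zeta(v_i)_j-x_0|\le c_0/2\quad\text{for all }j>i\text{ with }\xi_j=1.$$
Hoeffding's inequality and the Gaussian tail bound show that $\mathbb E\rho(\mathcal H^c)$ is negligible.

Let $\zeta\in\mathcal H$ and $|\ell|\le|\Omega|$. By (4), the point $\zeta+\ell$ lies in the support of $\rho$, and
$$\left|\log\frac{\rho(\zeta+\ell)}{\rho(\zeta)}\right|=\Lambda^2\|v_i\|^2\left|\ell\zeta+\frac{\ell^2}2\right|\le C\Lambda^3\|v_i\|\le C.\tag{12}$$

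*Step 5: The first term of $\mathcal C_i$.* Given $\mathcal G_i$, regard $\psi_i$ as a function of $(y,\zeta)$. By (4), it equals $\partial_yH-\partial_\zeta H$. Therefore
$$H(y',\zeta-\ell)-H(y,\zeta)=\int_y^{y'}\psi_i\left(x,\zeta-(x-y)\right)dx.$$
Apply Cauchy–Schwarz with weight $p(x)$, and use (12) on $\mathcal H$. The first term of $\mathcal C_i(y,y')$ is then at most
$$C\left(\int_y^{y'}\frac{dx}{p(x)}\right)\mathbb E[\psi_i^2|\mathcal G_i]+C\rho(\mathcal H^c).$$
When $v_i=0$, the same bound holds without the last summand, since no shift is needed. By (10) and (11), these terms contribute $\lesssim D\|\Delta\|^2$ in total, up to a negligible amount.

*Step 6: The second term of $\mathcal C_i$.* If $\zeta$ or $\zeta+\ell$ belongs to $\mathcal H$, then (12) gives
$$\left(\sqrt{\rho(\zeta+\ell)}-\sqrt{\rho(\zeta)}\right)^2\le C\Lambda^6\|v_i\|^2\rho(\zeta).$$
Over all other $\zeta$, the left side integrates to at most $2\rho(\mathcal H^c)$. The second term of $\mathcal C_i(y,y')$ is therefore at most
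$$C\Lambda^6\|v_i\|^2\operatorname{Var}_\rho H(y',\cdot)+C\rho(\mathcal H^c).\tag{13}$$

The point $y'$ may have low density, so we move it to an independent uniform point $y^*$ of $I_0$:
$$\operatorname{Var}_\rho H(y',\cdot)\le2\mathcal D_i(y',y^*)+2\operatorname{Var}_\rho H(y^*,\cdot).$$
Since $y'$ lies between $U$ and $U'$, the bounds (4), (8) and (9) give
$$\mathbb E\left[\|v_i\|^2\mathcal D_i(y',y^*)\right]\le C\delta\|\beta_i\|\iota_i.$$

It remains to bound the variance at $y^*$. Along this line, $|\partial_\zeta H|\le\partial_ig+|\psi_i|$. Let $R_1$ and $R_2$ be antiderivatives in $\zeta$ of these two summands. Since $|H|\le4a$,
$$\left(H(y^*,\zeta)-H(y^*,\zeta')\right)^2\le16a|R_1(\zeta)-R_1(\zeta')|+2\left(R_2(\zeta)-R_2(\zeta')\right)^2.$$

A Gaussian conditioned on an interval is a 1-Lipschitz image of the unconditioned Gaussian [7]. The Gaussian Poincaré inequalities in $L_1$ and $L_2$ therefore give, for independent $\zeta,\zeta'\sim\rho$,
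$$\mathbb E|R(\zeta)-R(\zeta')|^j\le C\|v_i\|^{-j}\int|R'|^j\rho,\qquad j=1,2.$$
Consequently,
$$\|v_i\|^2\operatorname{Var}_\rho H(y^*,\cdot)\le Ca\|v_i\|\int\partial_ig\,\rho\,d\zeta+C\int\psi_i^2\,\rho\,d\zeta.$$
Use $a\|v_i\|\le\delta\|\beta_i\|$, and average over $y^*$ and $\mathcal G_i$. By (9) and the bound $p\ge c$ on $I_0$, the result is at most
$$C\delta\|\beta_i\|\iota_i+C\,\mathbb E\psi_i^2.$$

Finally, sum (13) over segments and light rows. By (7), (11) and $\delta^{-2}\le CD$, the total is $\lesssim D(\epsilon+\|\Delta\|^2)$. Together with Steps 1 and 5, this proves the lemma. ∎

## 7 Allowing signed index vectors

### Proof of Proposition 1

Use the ramp $\sigma$ associated with $I=K$. Take $q=1/2$ and $m=\lfloor\alpha\sqrt{k/\epsilon}\rfloor$, where $\alpha$ is a small constant. Define $\nu$, $V_S$ and $W$ as before, and let $\Pi$ have intensity $\nu(S)e^y\,dy$ on $y\le m+1$. Set
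$$G(x)=\max_{(S,y)\in\Pi}\min\left\{1,\ (V_S(x)-W(x)-y)^+\right\}.$$
This function is $L$-Lipschitz with $L=C\sqrt m$.

For $j=0,1$, the number of terms with $y<V_S(x)-W(x)-j$ is Poisson with mean $e^{-j}$. So at every $x$, each of the values 0 and 1 has probability at least $c$.

Call a term visible from $x$ when $y<V_S(x)-W(x)$. Bounding a minimum by an average, as in Lemma 1, gives $\mathbb E\omega(X,X')\le\theta^m$, where
$$\theta=\mathbb E\,\frac{1+e^{(\sigma(X_1)+\sigma(X_1'))/2}}{\sqrt{(1+e^{\sigma(X_1)})(1+e^{\sigma(X_1')})}}.$$
Since $\sigma(X_1)$ is not constant, Cauchy–Schwarz gives $\theta<1$.

We next apply the monotone extension of Beliakov [2] on $\mathbb R^{2m}$:
$$\hat G(z)=\min\left\{1,\ \inf_{x\in\mathbb R^m}\left[G(x)+L\left\|(z-(x,-x))^+\right\|\right]\right\}.$$
This function is monotone and $L$-Lipschitz, with values in $[0,1]$. It satisfies $\hat G(x,-x)=G(x)$, because $\|(x-x',x'-x)^+\|=\|x-x'\|$.

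Let the columns of $\beta$ be the vectors $\pm re_i$ for $i\le m$, each repeated at least $\lfloor k/(2m)\rfloor\ge1$ times. Let $P$ average the repeated coordinates and divide by $r$. Then $\hat G(Pz)$ is Lipschitz in $z$ with constant
$$Cm/\sqrt k\le C\alpha/\sqrt\epsilon.$$
Hence $f(z)=(c\sqrt\epsilon/\alpha)\,\hat G(Pz)$ belongs to $\mathcal L_1(b)$ for small $\epsilon$.

At every input, $f\circ\beta$ has variance at least $c\epsilon/\alpha^2$ over $\Pi$. For small $\alpha$, the deletion argument of Section 4 gives
$$n^\star\ge\epsilon\,\theta^{-m}\ge\exp\left(c\sqrt{k/\epsilon}\right).\qquad∎$$
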